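# The Minimax Rate for Linear Network-Mediated Effects Is a Product over the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components network regression estimates natural direct and indirect effects when the mediator is a latent position in a low-rank network. Its guarantees require a strong signal, and we determine how weak the signal can be. We assume linear outcome and mediator models, i.i.d. nodes with bounded fourth moments, a non-collinear design, a fixed latent dimension $d$, and conditionally independent edges with variance $O(\nu)$. If the network has population eigenvalues $\lambda_1,\dots,\lambda_d$, the minimax rate for either effect is
$$\min\Big\{1,\ n^{-1/2}\prod_{j=1}^d\big(1+n\nu/\lambda_j^2\big)\Big\}.$$
The lower bound holds for Gaussian edges and for Bernoulli edges at every density, whatever the ratios between the eigenvalues. The estimator that attains it uses $\nu$ and an upper bound on $d$, but not the eigenvalues. In a well-conditioned random dot product graph with average degree $\Delta$, uniformly consistent estimation is possible exactly when $\Delta\gg n^{-1/(2d)}$. The root-$n$ rate is possible exactly when $\Delta$ stays away from zero, and equivalence to least squares on the true positions exactly when $\Delta\to\infty$.

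## 1. Introduction

A treatment can change an outcome by changing whom a person associates with. Hayes, Fredrickson and Levin (2025), henceforth HFL, formalize this by treating each node's latent position as a mediator. They estimate the positions with a spectral embedding and use the embedding in two linear regressions. Their central conclusion is that the resulting effect estimates are within $o_p(n^{-1/2})$ of those of an *oracle* who observes the positions.

HFL state this guarantee for binary networks with average degree $\omega(\sqrt n\log n)$, a restriction that they attribute to their method of proof. For edge noise of constant order, their growth conditions force the smallest non-zero eigenvalue to be $\omega(n^{4/5})$. We ask how far these requirements can be lowered by any estimator.

We make two contributions. The first is a pair of lower bounds. One shows that every eigenvalue below the noise level multiplies the unavoidable error by its own factor. The other limits how closely any estimator can track the oracle. Both hold with a randomized treatment, correctly specified regressions and strict positivity.

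Our second contribution is an estimator that attains the minimax rate and matches the oracle whenever that is possible. It does not estimate the latent positions, and it can be consistent even when almost every node is isolated. For a well-conditioned binary network, the results are as follows.

| Goal | Necessary and sufficient average degree |
|---|---|
| Consistency | $\Delta\gg n^{-1/(2d)}$ |
| Root-$n$ rate | $\liminf\Delta>0$ |
| Equivalence to the oracle | $\Delta\to\infty$ |

Several lines of research are related to ours. Inference with estimated network subspaces is studied by Le and Li (2022), Wang, Le and Li (2024), Li, Chakraborty and Lunde (2025), and Li and Lunde (2026). Their root-$n$ results for adjacency eigenvectors use degrees above $\sqrt n$, although weaker conditions suffice under special models or for subgraph covariates. Chang and Paul (2024) also regress on estimated embeddings. Closest in aim is Cai (2022), who finds sparsity thresholds and biases for least squares on centrality measures and develops corrections. These papers analyze particular estimators.

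Lower bounds over all estimators are known for latent positions (Yan and Levin, 2023), for linear functions of eigenvectors (Li, Cai, Poor and Chen, 2021), and for panels with weak factors (Zhu, 2019). We know of no published minimax rate for the effects defined by HFL.

Our arguments borrow several ideas. The estimator combines the Krylov spaces of partial least squares (Helland, 1988), double sample splitting (Newey and Robins, 2018), Gaussian probes (Halko, Martinsson and Tropp, 2011) and a saddle-point criterion (Dikkala et al., 2020). Kong and Valiant (2018) likewise use polynomials in a noisy matrix to estimate a functional of an object that cannot itself be recovered. Our least favorable covariance is tridiagonal, like the classical hard instances for Krylov methods (Nesterov, 2004). The lower bounds use Stein-type integration by parts (see Nourdin and Peccati, 2012) and an orthogonal expansion in the edge noise. Sohn and Wein (2025) use such expansions against low-degree polynomials, whereas ours applies to all statistics.

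### Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $f,g\in\mathbb R^m$ we put $\langle f,g\rangle=f^\top g/m$ and $\|f\|^2=\langle f,f\rangle$. The positive constants $c$ and $C$ may change between lines. They never depend on $n$, $\nu$ or the eigenvalues.

## 2. The Statistical Structure of Latent Mediation

### 2.1 Motivating Example: Is an Effect Entirely Social?

In the adolescent smoking data analyzed by HFL, the direct effect of sex is consistent with zero. Such a finding depends on adjusting fully for social position, since any part left unadjusted looks like a direct effect. The following heuristic explains what full adjustment costs.

Suppose that social position consists of $d$ traits. Sex and smoking are correlated only with the first trait, and each trait is correlated only with its neighbors in the list. Regression inverts the covariance matrix of the traits, so the direct effect still depends on the variance of the last one.

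The smallest tree whose frequency involves that variance is a path with edges formed through the traits $1,2,\dots,d,d,\dots,2,1$. A network with average degree $\Delta<1$ has about $n\Delta^{2d}$ such paths, which suggests an error of $(n\Delta^{2d})^{-1/2}$. Each trait occurs twice on the path, which suggests a product when the traits have unequal strengths.

### 2.2 Semi-Parametric Model

Node $i\in[n]$ has an outcome $Y_i$, a latent position $X_i\in\mathbb R^d$, and a vector $W_i\in\mathbb R^{p+2}$ listing an intercept, a binary treatment $T_i$ and $p$ controls. We observe $(W_i,Y_i)_{i\le n}$ and the edges $(A_{il})_{i<l}$ of a symmetric network. The numbers $d$, $p$ and $K\ge2$ are fixed. The numbers $\lambda_1\ge\dots\ge\lambda_d>0$ and $\nu>0$ may depend on $n$ in any way.

**Assumption 1 (Linear conditional expectations).** The triples $(W_i,X_i,Y_i)$ are i.i.d., with
$$\mathbb E[Y\mid W,X]=W^\top\beta_w+X^\top\beta_x,\qquad \mathbb E[X\mid W]=\Theta^\top W.$$
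Given $X$ and the controls, the probability of treatment lies in $[1/K,1-1/K]$.

**Assumption 2 (Low-rank network).** Given all node variables, the edges are independent, with means $P_{il}=X_i^\top X_l$ and variances at most $K\nu$. The $j$-th largest eigenvalue of $n\,\mathbb E[XX^\top]$ lies in $[\lambda_j/K,K\lambda_j]$.

**Assumption 3 (Regularity).** With $Z=\mathbb E[XX^\top]^{-1/2}X$, we have $\mathbb E(|W|^4+|Z|^4+Y^4)\le K$. The second-moment matrix of $(W,Z)$ has smallest eigenvalue at least $1/K$.

Let $\mathcal P$ be the set of laws satisfying these assumptions. It has two subsets of special interest, both with sub-gamma edges as in HFL.

**Example 1 (Gaussian edges).** $\mathcal P_{\rm G}$ consists of the laws in $\mathcal P$ with $A_{il}\sim N(P_{il},\nu)$.

**Example 2 (Random dot product graphs).** For $\lambda_1\le n$ and $\nu=\lambda_1/n$, $\mathcal P_{\rm B}$ consists of the laws in $\mathcal P$ with $A_{il}\sim\mathrm{Bernoulli}(P_{il})$. The expected degree is then of order $\lambda_1$.

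Let $\beta_t$ and $\theta_t$ be the treatment coefficients in $\beta_w$ and $\Theta$. Under the identifying assumptions of HFL, the natural direct and indirect effects are
$$\Psi_{\rm nde}=\beta_t,\qquad \Psi_{\rm nie}=\theta_t^\top\beta_x.$$
We write $\Psi$ for either effect, and $\widetilde\Psi$ for its oracle least squares estimator based on the true $X_i$. Finally, define
$$s_j=\frac{\lambda_j^2}{n\nu},\qquad \Pi=\prod_{j=1}^d\Big(1+\frac1{s_j}\Big),\qquad \varepsilon_n=\min\Big\{1,\frac{\Pi}{\sqrt n}\Big\}.$$
Thus $s_j$ compares the $j$-th eigenvalue with the noise level $\sqrt{n\nu}$.

## 3. Estimation Theory at Every Signal Strength

### 3.1 Lower Bounds for All Estimators

In this subsection $\mathcal Q$ is either $\mathcal P_{\rm G}$ or $\mathcal P_{\rm B}$, and $K$ exceeds a constant $K_0(d,p)$. Estimators may be randomized and may use $d$, $\nu$ and the $\lambda_j$.

**Theorem 1 (Minimax lower bound).** There is $c=c(d)>0$ such that, for all $n\ge2$,
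$$\inf_{\widehat\Psi}\ \sup_{\mathbb P\in\mathcal Q}\ \mathbb P\big(|\widehat\Psi-\Psi|\ge c\,\varepsilon_n\big)\ge\frac13.$$

The proof compares two laws, one of which has $\Psi_{\rm nde}=0$. The same bound therefore limits tests of whether an effect is entirely mediated.

**Theorem 2 (Distance from the oracle).** There are $c>0$ and $n_0$, depending only on $d$ and $p$, with the following property. For $n\ge n_0$ there is a law $\mathbb P\in\mathcal Q$ under which every estimator satisfies
$$\mathbb P\Big(|\widehat\Psi-\widetilde\Psi|\ge \frac{c}{\sqrt{n(1+s_d)}}\Big)\ge\frac12.$$

### 3.2 Network Regression without an Embedding

By the Frisch–Waugh–Lovell theorem, the oracle uses the positions only to form the Gram matrix of the residuals of $(W,Y)$ after projection on $X$. We estimate this matrix directly.

**Definition 1 (Proxy spaces).** Fix $D\ge d$. Split the nodes into blocks $-D,\dots,D$ of size $m=\lfloor n/(2D+1)\rfloor$, ignoring any left over. Let $V_k$ be the matrix with rows $(W_i^\top,Y_i)$ for $i$ in block $k$. Let the $\Gamma_k$ be independent $m\times D$ standard Gaussian matrices.

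For $k\in[D]$, let $B_k$ be the submatrix of $A/\sqrt{m\nu}$ with rows in block $k-1$ and columns in block $k$. Writing $\operatorname{col}$ for the column span, set
$$\mathcal F_D=\operatorname{col}(V_D,\Gamma_D),\qquad \mathcal F_k=\operatorname{col}(V_k,\Gamma_k)+B_{k+1}\mathcal F_{k+1}\quad(1\le k<D).$$
Define $B_{-k}$ and $\mathcal F_{-k}$ in the same way with all block labels negated.

**Definition 2 (Causal point estimators).** For $\kappa\in[1,\sqrt n]$, put $N_{\pm}(f)=\kappa\|f\|^2+\kappa^{-1}\|B_{\pm1}f\|^2$. For each pair of columns $v,v'$ of $V_0$, compute
$$\min_{f\in\mathcal F_1}\ \max_{g\in\mathcal F_{-1}}\Big\{\langle v-B_1f,\ v'-B_{-1}g\rangle+\frac{N_+(f)-N_-(g)}{\sqrt n}\Big\}.\tag{1}$$
Average the resulting matrix over the $2D+1$ cyclic relabelings of the blocks, and call the average $\widehat G$.

Let $\widehat\Psi_{\rm nde}$ be the treatment coordinate of $\widehat G_{WW}^{-1}\widehat G_{WY}$, truncated to $[-K,K]$, or zero if the inverse does not exist. Let $\widehat\Psi_{\rm nie}=\widehat\Psi_{\rm ate}-\widehat\Psi_{\rm nde}$, where $\widehat\Psi_{\rm ate}$ is the treatment coefficient in the least squares regression of $Y$ on $W$.

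The vector $B_1f$ is a linear function of the latent positions plus noise. We will show that $\mathcal F_1$ contains an $f$ whose linear part is exactly the projection of $v$ on the positions. The two sides of (1) use different edges, which prevents attenuation, and the saddle point spares us from having to identify that $f$. The computation takes a bounded number of matrix–vector products and linear systems of bounded size.

**Theorem 3 (Upper bound).** For each $\alpha\in(0,1)$ there are $C$ and $n_0$, depending only on $(\alpha,D,p,K)$, such that the following holds. For $n\ge n_0$, $\kappa\in[1,\sqrt n]$ and every law in $\mathcal P$, with probability at least $1-\alpha$,
$$|\widehat\Psi-\widetilde\Psi|\le C\min\Big\{1,\ \frac{\kappa^{-1}+\kappa(\Pi-1)}{\sqrt n}\Big\}\qquad\text{and}\qquad|\widetilde\Psi-\Psi|\le \frac C{\sqrt n}.$$
In particular, $\kappa=1$ gives $|\widehat\Psi-\Psi|\le 2C\varepsilon_n$.

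**Remark 1 (Tuning).** With $\kappa=1$ the estimator is rate-optimal without knowing the eigenvalues, and any fixed overestimate $D$ of the dimension costs only a constant factor. When $1\le s_d\le n$, the choice $\kappa=\sqrt{s_d}$ gives $|\widehat\Psi-\widetilde\Psi|=O_p((ns_d)^{-1/2})$, which matches Theorem 2.

### 3.3 Consequences for Sparse and Weakly Structured Networks

**Corollary 1.** Let $K\ge K_0$. Uniformly over any one of $\mathcal P$, $\mathcal P_{\rm G}$ and $\mathcal P_{\rm B}$:

1. consistent estimation is possible if and only if $\Pi=o(\sqrt n)$;
2. error $O_p(n^{-1/2})$ is possible if and only if $\liminf s_d>0$;
3. $\widehat\Psi-\widetilde\Psi=o_p(n^{-1/2})$ is possible if and only if $s_d\to\infty$.

*Proof.* The first two claims follow from Theorems 1 and 3. The third follows from Theorem 2 and from Theorem 3 with $\kappa=\min(s_d,n)^{1/2}$. ∎

If a random dot product graph has all $\lambda_j$ of order $\Delta$, then all $s_j$ are of order $\Delta$. This gives the table in Section 1.

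**Remark 2 (The interior of the spectrum matters).** Take $\nu=1$. Suppose that $k$ eigenvalues equal $\lambda\le\sqrt n$ and the others are at least $\sqrt n$. Consistency is then possible exactly when $\lambda\gg n^{1/2-1/(4k)}$. For example, the spectrum $(n,n,n^{1/3})$ has minimax rate $n^{-1/6}$, while $(n,n^{1/3},n^{1/3})$ admits no uniformly consistent estimator. Hence no consistency condition stated only in terms of $\lambda_1$ and $\lambda_d$ can be sharp.

These improvements require a change of estimator. The next example shows that the $\sqrt n$ degree requirement of principal components network regression is real. The mechanism is the measurement-error bias studied by Cai (2022), and we include the example for comparison.

**Proposition 1.** Let $d=1$, $p=0$ and $T\sim\mathrm{Bernoulli}(1/2)$. Let $S\in\{1,2\}$ have $\mathbb P(S=2\mid T)=(1+T)/3$, and let $Y$ be $S$ plus an independent random sign. Take Bernoulli edges with $X=(\Delta/n)^{1/2}S$, where $\log n\le\Delta=o(\sqrt n)$. Then $\Psi_{\rm nde}=0$, but $\Delta$ times the HFL estimate of $\Psi_{\rm nde}$ converges in probability to a positive constant.

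## 4. Discussion

We draw three conclusions.

**Mediated effects need less signal than embeddings do.** Root-$n$ estimation is possible at any fixed positive average degree, although a positive fraction of the nodes then have no edges.

**Weak dimensions compound.** Each eigenvalue below $\sqrt{n\nu}$ multiplies the worst-case error by about $n\nu/\lambda_j^2$. Several moderately weak dimensions can therefore make a direct effect undetectable when any one of them alone would not.

**The rates describe the worst case at fixed dimension.** Our constants deteriorate with $d$ and $D$, and particular laws may be much easier than the chain in Section 2.1. We have not studied finite-sample performance or constructed confidence intervals for bounded $s_d$. Growing dimension and nonlinear outcome models are also outside our results.

## Appendix A. Proof of Theorem 1

We construct a one-parameter family of laws along which the effects change at a constant rate. We then show that the law of the data changes slowly. Constants in this appendix depend only on $d$, apart from $K_0$.

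### A.1 A Chain of Latent Traits

Let $\rho=1/20$ and $\delta\in[0,1/10]$. Put $v_j=1$ for $j<d$ and $v_d=1+\delta$. Draw $T\sim\mathrm{Bernoulli}(1/2)$ and set $U_0=\xi_0=2T-1$. For $j=1,\dots,d$ in turn, put $\mu=\rho\xi_{j-1}$, draw $U_j\in[-1,1]$ from the density
$$\tfrac12\Big\{1+3\mu u+\tfrac54(3\mu^2+v_j-1)(3u^2-1)\Big\},$$
and set $\xi_j=U_j-\rho\xi_{j-1}$.

By induction $|\xi_j|\le20/19$, so this density lies in $[1/4,3/4]$. It has mean $\mu$ and variance $v_j/3$. With $\mathcal G_j=\sigma(U_0,\dots,U_j)$, we therefore have
$$\mathbb E[\xi_j\mid\mathcal G_{j-1}]=0,\qquad \mathbb E[\xi_j^2\mid\mathcal G_{j-1}]=v_j/3.\tag{2}$$

Draw $Y\in\{-1,1\}$ with conditional mean
$$m_\delta=\frac14\sum_{j=1}^d\Big\{\frac{(-\rho)^{j-1}\xi_j}{v_j}+\rho^{2j-1}U_0\Big\}\in\Big[-\frac12,\frac12\Big].$$
Write $U=(U_1,\dots,U_d)$. The joint density $\pi_\delta(t,y,u)$ of $(T,Y,U)$ is a polynomial in $u$, is smooth in $\delta$, and lies between two positive constants. The controls are independent random signs.

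Finally, set
$$S=(U_1+d+1,U_2,\dots,U_d),\qquad \gamma_j=\frac{\lambda_j}{18d^2n},\qquad X=(\sqrt{\gamma_j}\,S_j)_{j\le d}.$$
Let $\mathbb P_\delta$ be the law of $n$ such nodes together with Gaussian or Bernoulli edges.

**Lemma 1.** We have $\mathbb P_\delta\in\mathcal Q$ for $K\ge K_0(d,p)$, and every edge has conditional variance at least $c\nu$. Moreover,
$$\Psi_{\rm nde}=\frac{\rho^{2d-1}\delta}{2(1+\delta)},$$
and $\Psi_{\rm nde}+\Psi_{\rm nie}$ does not depend on $\delta$.

*Proof.* Since $\xi_j=\sum_{r=0}^j(-\rho)^{j-r}U_r$, the function $m_\delta$ is affine in $(T,X)$, and its $T$ coefficient is as stated. The mediator model holds because $T$ is binary and the controls are independent of $(T,X)$. By (2), $\mathbb E[Y\mid T]$ is free of $\delta$, and so is the total effect.

The bounds on $\pi_\delta$ give positivity. They also show that the second-moment matrix of the bounded vector $(W,S)$ has eigenvalues between positive constants. Up to a rotation, $Z=\mathbb E[SS^\top]^{-1/2}S$, so Assumption 3 holds. In addition,
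$$c\operatorname{diag}(\lambda_j)\preceq n\,\mathbb E[XX^\top]\preceq C\operatorname{diag}(\lambda_j),$$
which gives the eigenvalue condition.

Since $S_1\in[d,d+2]$, we have $\lambda_1/(18d^2n)\le P_{il}\le\lambda_1/(2n)$. In the Bernoulli case these are valid probabilities, and the variances lie in $[c\nu,\nu]$. ∎

Write $\partial_j$ for the derivative in $u_j$.

**Lemma 2 (Integration by parts).** There are functions $\tau_0$ and $\tau_{jr}$ of $(t,y,u)$, bounded uniformly in $\delta$, such that for every $g(t,y,u)$ that is smooth in $u$,
$$\frac{\mathrm d}{\mathrm d\delta}\mathbb E_\delta\, g=\mathbb E_\delta[\tau_0\,\partial_d^2g],\tag{3}$$
$$\mathbb E_\delta[U_j\,g]=\sum_{r=j-1}^d\mathbb E_\delta[\tau_{jr}\,\partial_rg]\qquad(2\le j\le d).\tag{4}$$

*Proof.* Fix $y\in\{-1,1\}$. By (2), $\mathbb E[1+ym_\delta\mid\mathcal G_{d-1}]$ is free of $\delta$. So is
$$\mathbb E[\xi_d(1+ym_\delta)\mid\mathcal G_{d-1}]=y(-\rho)^{d-1}/12.$$
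The law of $(U_0,\dots,U_{d-1})$ is also free of $\delta$. Hence $\dot\pi=\partial\pi_\delta/\partial\delta$ satisfies $\int\dot\pi\,\mathrm du_d=\int u_d\dot\pi\,\mathrm du_d=0$.

It follows that
$$I(t,y,u)=\int_{-1}^{u_d}(u_d-w)\,\dot\pi(t,y,u_1,\dots,u_{d-1},w)\,\mathrm dw$$
and $\partial_dI$ both vanish at $u_d=\pm1$. Two integrations by parts give (3) with $\tau_0=I/\pi_\delta$.

Now let $j\ge2$. Since $U_j=\xi_j+\rho\xi_{j-1}$, equation (2) gives
$$\mathbb E[U_j\mid\mathcal G_{j-2}]=0,\qquad \mathbb E[YU_j\mid\mathcal G_{j-2}]=\frac{(-\rho)^{j-1}+\rho(-\rho)^{j-2}}{12}=0.$$
As $Y$ is binary, $u_j\pi_\delta$ integrates to zero over $(u_{j-1},\dots,u_d)$ for every value of the other arguments.

Let $h_r$ be the average of $u_j\pi_\delta$ over $(u_{r+1},\dots,u_d)\in[-1,1]^{d-r}$. Then $h_{j-2}=0$ and $h_d=u_j\pi_\delta$, so
$$u_j\pi_\delta=\sum_{r=j-1}^d(h_r-h_{r-1}).$$
The $r$-th summand integrates to zero in $u_r$. Its antiderivative $I_r$ in $u_r$, started at $-1$, thus vanishes at both endpoints. Integration by parts gives (4) with $\tau_{jr}=-I_r/\pi_\delta$. ∎

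### A.2 The Information in the Network

**Lemma 3.** Every statistic $F$ with $|F|\le1$ satisfies
$$\Big|\frac{\mathrm d}{\mathrm d\delta}\mathbb E_\delta F\Big|\le C\Big(1+\frac{\sqrt n}{\Pi}\Big).$$

*Proof.* Let $k=\#\{j:s_j<1\}$. If $k=0$, then $\Pi\le2^d$. The derivative is the expectation of $F$ times a sum of $n$ independent, bounded, centered scores $\dot\pi/\pi_\delta$, so it is at most $C\sqrt n$ in absolute value. From now on assume $k\ge1$.

*Step 1: derivatives in the edge means.* Let $\varphi=\mathbb E[F\mid\text{node variables}]$. We regard it as a function of the observed node variables and of the means $P_e$, where $e$ ranges over unordered pairs. For a multiset $\alpha$ of pairs with multiplicities $\alpha_e$, differentiating the edge likelihood gives
$$\partial^\alpha\varphi=\mathbb E[FH_\alpha\mid\text{node variables}],\qquad H_\alpha=\prod_eH_{e,\alpha_e}.\tag{5}$$
Here $H_{e,0}=1$, and the remaining factors depend on the edge law.

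- For Bernoulli edges, $H_{e,1}=(A_e-P_e)/\{P_e(1-P_e)\}$ and $H_{e,r}=0$ for $r\ge2$.
- For Gaussian edges, $H_{e,r}=\nu^{-r/2}\mathrm{He}_r((A_e-P_e)/\sqrt\nu)$, where $\mathrm{He}_r$ is the $r$-th Hermite polynomial.

In both cases the $H_\alpha$ are orthogonal given the node variables. Their conditional second moments are at most $C\nu^{-|\alpha|}$ for $|\alpha|\le2d$.

Since $P_{il}=\sum_j\gamma_jS_{ij}S_{lj}$, the chain rule gives
$$\frac{\partial}{\partial U_{ij}}\,\partial^\alpha\varphi=\gamma_j\sum_{l\ne i}S_{lj}\,\partial^{\alpha+\{il\}}\varphi.\tag{6}$$
Applying (3) at each node and then (6) twice, we obtain
$$\frac{\mathrm d}{\mathrm d\delta}\mathbb E_\delta F=\gamma_d^2\sum_i\sum_{l,l'\ne i}\mathbb E_\delta\big[\tau_0(T_i,Y_i,U_i)\,S_{ld}S_{l'd}\,\partial^{\{il\}+\{il'\}}\varphi\big].\tag{7}$$

*Step 2: expansion along walks.* A *term* is indexed by two walks from a common root, of lengths $a,b\in[k]$, with a label in $[d]$ on each step. The $r$-th step of either walk must have label at least $d-r+1$. The value of the term has the form
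$$\Big(\prod_{\text{steps}}\gamma_{\text{label}}\Big)\,\mathbb E_\delta[\omega\,\partial^\alpha\varphi],$$
where $\alpha$ is the multiset of steps and $\omega$ is a function of the node variables with $|\omega|\le C$. We distinguish two kinds of term.

- A term is *closed* if its walks visit at most $a+b$ distinct nodes.
- A term is *open* if they visit $a+b+1$ distinct nodes and $\omega=\omega_0S_{lj}S_{l'j'}$. Here $l,l'$ are the endpoints, $j,j'$ are the last labels, and $\omega_0$ depends only on the other nodes of the walks.

Each summand of (7) is a term with $a=b=1$. It is closed if $l=l'$ and open otherwise.

Consider an open term with $a<k$. The last label on its first walk satisfies $j\ge d-a+1\ge2$, so $S_{lj}=U_{lj}$. Condition on all nodes other than $l$ and apply (4) at node $l$. Apart from $U_{lj}$, the only factor that depends on this node is $\partial^\alpha\varphi$, which we differentiate using (6).

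The result is a sum of terms in which the first walk has one more step, with label $r\ge j-1\ge d-a$. The factor $U_{lj}$ is replaced by $\tau_{jr}(T_l,Y_l,U_l)$ times the $r$-th coordinate of $S$ at the new endpoint. Each new term is open if that endpoint was unvisited, and closed otherwise.

Repeat this until the first walk has length $k$, and then do the same for the second walk. Closed terms are never expanded. The process ends with closed terms and with open terms having $a=b=k$. Each labeled pair of walks occurs at most once, and each $\omega$ is a product of at most $2k+1$ bounded factors.

*Step 3: the second moment.* By (5), the derivative equals $\mathbb E_\delta[F\,\Xi]$, where
$$\Xi=\sum_{\text{final terms}}\Big(\prod_{\text{steps}}\gamma_{\text{label}}\Big)\,\omega\,H_\alpha.$$
Group the terms by their lengths, their labels and their pattern of coincidences among nodes. There are at most $C$ groups.

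A group with $q$ distinct nodes has at most $n^q$ terms. At most $q!$ of them share the same $\alpha$, because $\alpha$ determines the set of nodes. By conditional orthogonality and the bound $\gamma_j^2/\nu\le s_j/n$, the sum over the group has second moment at most
$$C\,n^{q-a-b}\prod_{\text{steps}}s_{\text{label}}.$$

All labels exceed $d-k$, so every factor in this product is below one. A closed group therefore contributes at most $C$. In an open group, $q=a+b+1$, and the $r$-th step of each walk contributes at most $s_{d-r+1}$. Such a group contributes at most
$$Cn\prod_{j>d-k}s_j^2\le \frac{Cn}{\Pi^2},$$
where we used $\min(s,1)\le2s/(1+s)$. Thus $\mathbb E_\delta\Xi^2\le C(1+n/\Pi^2)$, and the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* Take $\delta=c_1\varepsilon_n$. By Lemma 3, the total variation distance between the laws of the data under $\mathbb P_0$ and $\mathbb P_\delta$ is at most $2Cc_1$. This is at most $1/3$ for small $c_1$. By Lemma 1, each effect differs between the two laws by at least $2c\varepsilon_n$ for some $c>0$. The two events on which an estimator has error below $c\varepsilon_n$ are then disjoint, so the two error probabilities sum to at least $2/3$. ∎

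## Appendix B. Proof of Theorem 2

We work under $\mathbb P_0$. Least squares satisfies the omitted-variable identity
$$\widetilde\Psi_{\rm nie}=\widehat\Psi_{\rm ate}-\widetilde\Psi_{\rm nde}.\tag{8}$$
Since $\widehat\Psi_{\rm ate}$ is observed, it suffices to treat the direct effect. By conditioning on any randomization, we may take $\widehat\Psi$ to be a function of the data.

Let $O_i=(W_i,S_i,Y_i)$, $\widehat M=n^{-1}\sum_iO_iO_i^\top$ and $M=\mathbb E\widehat M$. Rescaling the coordinates of $X$ does not change the oracle estimate. Hence $\widetilde\Psi_{\rm nde}=\vartheta(\widehat M)$ for a fixed function $\vartheta$ that is smooth near $M$. Replace $\vartheta$ by a smooth, compactly supported function that agrees with it near $M$. This changes the estimate only on an event of probability $o(1)$. The law of $O_i$ does not involve $n$, $\nu$ or the $\lambda_j$, so every $o(1)$ in this proof is uniform in $\nu$ and the $\lambda_j$.

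The influence function of the oracle is
$$\iota=\nabla\vartheta(M)[OO^\top]=\frac{r\,(Y-m_0)}{\mathbb E r^2},$$
where $r$ is the population residual of $T$ on $(1,S)$. For at least one value of $T$, $r$ is a non-zero polynomial in $U$. Also, $m_0$ has a non-zero coefficient on $U_d$. Thus $\iota$ depends on $U_d$, and the bounded function $\tau=(1-U_d^2)\,\partial_d\iota$ satisfies $c_0=\mathbb E[\tau\,\partial_d\iota]>0$.

Put $\Phi=\sqrt n\,\vartheta(\widehat M)$, and let a subscript $i$ denote evaluation at node $i$. By the law of large numbers and boundedness,
$$L_n=\frac1{\sqrt n}\sum_i\tau_i\frac{\partial\Phi}{\partial U_{id}}=\nabla\vartheta(\widehat M)\Big[\frac1n\sum_i\tau_i\,\partial_d(O_iO_i^\top)\Big]$$
converges to $c_0$ in $L^1$.

For $\eta>0$, let $\chi(x)=\eta\arctan(x/\eta)$ and $J=\Phi-\sqrt n\,\widehat\Psi$. Integrate by parts in each $U_{id}$ against the joint density of nodes and edges, holding the data fixed. There are no boundary terms, because $\tau$ vanishes at $U_d=\pm1$. We obtain
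$$\mathbb E[\chi'(J)L_n]=-\mathbb E[\chi(J)\,\Xi'],$$
where
$$\Xi'=\frac1{\sqrt n}\sum_i\Big(\frac{\partial_d(\tau\pi_0)}{\pi_0}\Big)_i+\frac{\gamma_d}{\sqrt n}\sum_{i<l}(\tau_iS_{ld}+\tau_lS_{id})\,H_{\{il\},1}.$$
The first sum has independent, bounded, centered terms, and the second has orthogonal terms. Therefore $\mathbb E\,\Xi'^2\le C(1+n\gamma_d^2/\nu)\le C(1+s_d)$.

We have $|\chi|\le2\eta$ and $0\le\chi'\le1$, with $\chi'\ge1/2$ on $[-\eta,\eta]$. It follows that
$$\tfrac12c_0\,\mathbb P(|J|\le\eta)\le C\eta\sqrt{1+s_d}+\mathbb E|L_n-c_0|.$$
Take $\eta=c/\sqrt{1+s_d}$ with $c$ small. Then $\mathbb P(|J|\le\eta)\le1/4+o(1)$, which proves the theorem. ∎

## Appendix C. Proof of Theorem 3

The proof reduces to three lemmas. Constants now depend on $(\alpha,D,p,K)$, all $O_p$ statements are uniform over $\mathcal P$, and $n$ is large.

Rotate the positions so that $n\,\mathbb E[XX^\top]=\operatorname{diag}(\lambda_j')$. Let $Z_k$ be the matrix with rows $Z_i^\top$ for $i$ in block $k$. For $k\in[D]$,
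$$B_k=\frac1mZ_{k-1}\Lambda Z_k^\top+E_k,\qquad \Lambda=\operatorname{diag}(\ell_j),\qquad \ell_j=\frac{\lambda_j'\sqrt m}{n\sqrt\nu}\asymp\sqrt{s_j},$$
and likewise for negative labels. Given the node variables, the entries of the $E_k$ are independent and centered, with variance at most $K/m$.

Set $R=\prod_j(1+1/\ell_j)-1$. Expanding the products shows that $R^2\le C(\Pi-1)$.

**Lemma 4.** For any fixed probability below one, there is $C$ such that the following statements hold with at least that probability.

(a) In every block $k$, the columns of $V_k$ have $\|\cdot\|$-norm at most $C$, and
$$|Z_k^\top Z_k/m-I|+|Z_k^\top V_k/m-\mathbb E[Z(W^\top,Y)]|\le C/\sqrt n.$$

(b) In every block $k$, $\|\Gamma_kx\|\le C|x|$ for all $x$, and the $d$-th singular value of $Z_k^\top\Gamma_k/m$ is at least $1/(C\sqrt n)$.

(c) For $k\in[D]$, $f\in\mathcal F_k$ and $u\in\operatorname{col}(V_{k-1},Z_{k-1})$,
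$$\|E_kf\|\le C\|f\|,\qquad|\langle u,E_kf\rangle|\le C\|u\|\,\|f\|/\sqrt n.$$
The same holds with all block labels negated.

(d) For $f\in\mathcal F_1$ and $g\in\mathcal F_{-1}$, $|\langle E_1f,E_{-1}g\rangle|\le C\|f\|\,\|g\|/\sqrt n$.

*Proof.* Part (a) follows from Chebyshev's inequality and Assumption 3. The first claim in (b) follows from Markov's inequality for the Frobenius norm. Given $Z_k$, the matrix $Z_k^\top\Gamma_k/\sqrt m$ has the law of $(Z_k^\top Z_k/m)^{1/2}$ times a $d\times D$ standard Gaussian matrix. The latter has fixed size and rank $d$ almost surely, which gives the second claim.

For (c), condition on the node variables, the Gaussian probes and all edges outside $B_k$. This fixes $\mathcal F_k$, whose dimension is bounded. For fixed $u$ and $f$,
$$\mathbb E\|E_kf\|^2\le K\|f\|^2,\qquad \mathbb E\langle u,E_kf\rangle^2\le K\|u\|^2\|f\|^2/m.$$
Apply Markov's inequality to orthonormal bases of the two spaces and extend by linearity.

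When $k=1$, the conditioning also fixes $E_{-1}\mathcal F_{-1}$. Taking $u$ in this space and then using (c) gives (d). ∎

We work on the event of Lemma 4. For a column $v$ of $V_0$, write $v=Z_0a+r$ with $Z_0^\top r=0$. Let $v^{(k)}$ be the corresponding column of $V_k$. Part (a) gives $|a|\le C$ and $|Z_k^\top v^{(k)}/m-a|\le C/\sqrt n$.

**Lemma 5 (Exact proxies).** There is $f^*\in\mathcal F_1$ with $B_1f^*=Z_0a+E_1f^*$ and $\|f^*\|\le CR$. The same holds for $\mathcal F_{-1}$.

*Proof.* Let $\sigma_k$ be the $k$-th elementary symmetric polynomial in $1/\ell_1,\dots,1/\ell_d$. Let $\sigma_k^{(j)}$ be the same polynomial with $1/\ell_j$ omitted. Define $c_k=(-1)^{k-1}\sigma_k$, and define $w_k\in\mathbb R^d$ by
$$w_{kj}=(-1)^{k-1}\ell_j^{-1}\sigma_{k-1}^{(j)}\,a_j.$$
The identity $\sigma_k=\sigma_k^{(j)}+\ell_j^{-1}\sigma_{k-1}^{(j)}$ gives
$$w_{d+1}=0,\qquad w_k=c_ka+\Lambda w_{k+1},\qquad \Lambda w_1=a.$$
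For $k\in[d]$ we also have $|c_k|\le R$ and $|\Lambda w_{k+1}|\le R|a|$, however large the $\ell_j$ may be.

By downward induction we construct $f_k\in\mathcal F_k$ with $Z_k^\top f_k/m=w_k$ and $\|f_k\|\le CR$. Start at $k=d$, reading all terms involving $f_{d+1}$ as zero. Given $f_{k+1}$, put
$$h=c_kv^{(k)}+B_{k+1}f_{k+1}=c_kv^{(k)}+Z_k\Lambda w_{k+1}+E_{k+1}f_{k+1}\in\mathcal F_k.$$
By (a) and (c), $\|h\|\le CR$. The same two parts show that
$$\frac{Z_k^\top h}m-w_k=c_k\Big(\frac{Z_k^\top v^{(k)}}m-a\Big)+\Big(\frac{Z_k^\top Z_k}m-I\Big)\Lambda w_{k+1}+\frac{Z_k^\top E_{k+1}f_{k+1}}m$$
has norm at most $CR/\sqrt n$.

By (b), there is $x$ with $|x|\le CR$ such that $Z_k^\top\Gamma_kx/m$ cancels this difference exactly. Set $f_k=h+\Gamma_kx$, which completes the induction. Finally, take $f^*=f_1$. ∎

The exact cancellation is the purpose of the Gaussian probes. Without it, a large eigenvalue would amplify the sampling error at the next step.

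**Lemma 6.** Let $r$ and $r'$ be the residuals of $v$ and $v'$ after projection on $Z_0$. The value of (1) differs from $\langle r,r'\rangle$ by at most $C(\kappa^{-1}+\kappa R^2)/\sqrt n$.

*Proof.* Take $f^*$ from Lemma 5, so that $v-B_1f^*=r-E_1f^*$. For $g\in\mathcal F_{-1}$, write $B_{-1}g=Z_0b+E_{-1}g$. Then $\|Z_0b\|\le\|B_{-1}g\|+C\|g\|$.

Since $Z_0^\top r=0$,
$$\langle v-B_1f^*,v'-B_{-1}g\rangle-\langle r,r'\rangle=-\langle r,E_{-1}g\rangle-\langle E_1f^*,v'-Z_0b\rangle+\langle E_1f^*,E_{-1}g\rangle.$$
By (c) and (d), the right side is at most
$$Cn^{-1/2}\big\{R+(1+R)\|g\|+R\|B_{-1}g\|\big\}$$
in absolute value. We also have $N_+(f^*)\le C\{\kappa R^2+(1+R)^2/\kappa\}$.

Now subtract $n^{-1/2}N_-(g)$ and maximize separately over the values of $\|g\|$ and $\|B_{-1}g\|$. This bounds (1) above by
$$\langle r,r'\rangle+Cn^{-1/2}\big\{R+(1+R)^2/\kappa+\kappa R^2\big\}.$$
As $\kappa\ge1$, the expression in braces is at most $C(\kappa^{-1}+\kappa R^2)$.

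For the lower bound, fix $g$ at the exact proxy for $v'$ and minimize over $f$. The same calculation applies with the two sides exchanged. ∎

*Proof of Theorem 3.* Put $\eta_n=\{\kappa^{-1}+\kappa(\Pi-1)\}/\sqrt n$, and note that $\eta_n\ge1/n$. Let $\mathring V_i$ be the population residual of $(W_i,Y_i)$ on $Z_i$, and let $G=\mathbb E[\mathring V\mathring V^\top]$.

In a block, or in the full sample, the average of $Z_i\mathring V_i^\top$ is $O_p(n^{-1/2})$. The normalized Gram matrix of the sample residuals therefore equals the average of $\mathring V_i\mathring V_i^\top$ up to $O_p(1/n)$. Fewer than $2D+1$ nodes are left over. Hence the average of the block Gram matrices is within $O_p(1/n)$ of the full-sample residual Gram matrix $\widetilde G$. Applying Lemma 6 to each relabeling gives
$$\widehat G-\widetilde G=O_p(\eta_n),\qquad \widetilde G-G=O_p(n^{-1/2}).$$

By Assumption 3, $G$ is bounded and the Schur complement $G_{WW}$ satisfies $G_{WW}\succeq I/K$. The map taking a matrix $M$ to the treatment coordinate of $M_{WW}^{-1}M_{WY}$ is therefore Lipschitz on a ball of fixed radius around $G$. By the Frisch–Waugh–Lovell theorem, it sends $G$ to $\Psi_{\rm nde}$ and $\widetilde G$ to $\widetilde\Psi_{\rm nde}$. In particular, $\widetilde\Psi_{\rm nde}-\Psi_{\rm nde}=O_p(n^{-1/2})$.

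Assumption 3 also gives $|\beta_t|\le(K\,\mathbb EY^2)^{1/2}\le K^{3/4}$. Thus $\widetilde\Psi_{\rm nde}\in[-K,K]$ with probability tending to one, and truncation then cannot increase the distance to it. If $\eta_n$ is below a small constant, the Lipschitz property bounds this distance by $C\eta_n$. Otherwise truncation bounds it by $2K$.

The claims for the indirect effect follow from (8) and the root-$n$ consistency of $\widehat\Psi_{\rm ate}$ for $\Psi_{\rm nde}+\Psi_{\rm nie}$. ∎

## Appendix D. Proof of Proposition 1

Regard $S$, $T$, $X$ and $Y$ as vectors in $\mathbb R^n$, and give $A$ a zero diagonal. Put $u=S/|S|$, $Q=I-uu^\top$ and $E=A-XX^\top$.

Theorem 5.2 of Lei and Rinaldo (2015) implies that $|A-\mathbb EA|=O_p(\sqrt\Delta)$ for independent Bernoulli edges with probabilities $O(\Delta/n)$, provided $\Delta\ge\log n$. Applying it given $X$, we get $|E|=O_p(\sqrt\Delta)$. The leading eigenvalue of $A$ is thus $\hat\lambda=\Delta\,\mathbb E[S_1^2]\{1+o_p(1)\}$.

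The embedding is proportional to $u+z$ for some $z\perp u$. Applying $Q$ to the eigenvalue equation gives
$$z=(\hat\lambda I-QEQ)^{-1}QEu=\hat\lambda^{-1}QEu+\hat\lambda^{-2}QEQEu+O_p(\Delta^{-3/2}).\tag{9}$$

Let $w$ be a function of the node variables with entries $O(n^{-1/2})$, and let $\bar S$ be the sample mean of $S$. The conditional variances of $w^\top Eu$ and $w^\top E^2u$ are $O(\Delta/n)$ and $O(\Delta^2/n)$, and the diagonal of $E$ is $O(\Delta/n)$. Computing the conditional means gives
$$w^\top Eu=O_p(\sqrt{\Delta/n}),\qquad w^\top E^2u=\frac{\Delta\bar S}{|S|}\sum_iw_iS_i^2+o_p(\Delta).\tag{10}$$

By (9) and (10) with $w=u$, $\Delta|z|^2$ converges in probability to a positive constant. The same equations show that $\mathbf 1^\top z$ and $T^\top z$ are $O_p(\sqrt n/\Delta)$.

Let $r=T-a\mathbf 1-bS$ be the population residual of $T$ on $(1,S)$. Here $b=1/3$. Because $S_i$ takes only two values, $\mathbb E[r_iS_i^2]=0$. Taking $w=Qr/\sqrt n$ therefore gives $r^\top z=o_p(\sqrt n/\Delta)$.

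The sample residual of $T$ on the intercept and the embedding is $\check T=T-\hat a\mathbf 1-\hat b(S+|S|z)$. Since $|z|=o_p(1)$, we have $(\hat a,\hat b)\to(a,b)$ and $|\check T|^2/n\to\mathbb Er_1^2>0$ in probability. Orthogonality of $\check T$ to $u+z$ yields
$$\check T^\top S=-|S|\,\check T^\top z=\hat b\,|S|^2|z|^2+o_p(n/\Delta).$$

The HFL estimate is $\check T^\top Y/|\check T|^2=\check T^\top S/|\check T|^2+O_p(n^{-1/2})$. Multiplying by $\Delta=o(\sqrt n)$ proves the claim. ∎
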